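# A Short Proof of Linear Convergence for the Greedy Direction Method of Multiplier

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Greedy Direction Method of Multiplier (GDMM) of Huang et al. solves the LP relaxation of MAP inference by alternating one greedy primal step with one multiplier update. Their main result is that, for a sufficiently small constant dual step size, the sum of the primal and dual gaps decreases geometrically. We give a short, self-contained proof for both variants of the method. It uses no pyramidal width, no imported error bound and no constraint qualification. The rate depends on the initial gap, which is unavoidable.

## 1 Introduction

MAP inference over large output domains leads to linear programs with very many variables. GDMM [1] handles them by improving the augmented Lagrangian only on small, greedily grown active sets. Theorems 1 and 2 of [1] state that $O(\log(1/\epsilon))$ iterations nevertheless suffice when the dual step size is a small enough constant.

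We prove both theorems from four elementary lemmas. The main simplification is on the dual side. A minimizer of the augmented Lagrangian lies on the face exposed by its gradient. Either that face satisfies the consistency constraints somewhere, and the dual gap is read off from a Taylor expansion, or it is one of finitely many faces that stay away from them. On the primal side, a single inequality for one simplex serves both algorithms.

**Related work.** The analysis in [1] relies on the dual error bound of Hong and Luo [2], the pyramidal-width theory of Lacoste-Julien and Jaggi [3], and Hoffman's inequality [4]. Gidel, Pedregosa and Lacoste-Julien [5] pointed out that the bound of [2] does not hold for all multipliers, as [1] requires. Theirs is the closest rigorous result we know. They prove linear convergence for an away-step variant with more general objectives, using [3] and a dual growth theorem under a relative-interior condition.

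Several ideas below are borrowed, although we prove everything that the argument uses.

- The potential function and Lemma 1 come from [2] and [1].
- Moving mass to the greedy vertex, in Lemma 2, is the device of Garber and Hazan [6] and Garber and Meshi [7].
- Lemma 3 is a version, uniform in the multiplier, of the quadratic growth bounds in [8, 9]. Its proof uses sign-compatible decomposition in the style of Rockafellar [10].
- The alternative in Lemma 4 is the mechanism behind finite termination of the exact method of multipliers on linear programs [11, 12].

Our contribution is to combine these into a short proof for GDMM itself. We take the form of the theorems, and the requirements on the primal steps, from Sections 7–8 of the supplement to [1].

## 2 Problem Setup and Algorithms

Consider a factor graph with variables $\mathcal V$, factors $\mathcal F$ and edges $\mathcal E$. Each of the $n=|\mathcal V|+|\mathcal F|$ nodes $b$ has a block $z_b$ in a probability simplex $S_b$ with at most $k$ vertices. With $\mathcal M=\prod_bS_b$ and $c=-\theta$, the LP relaxation is

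$$\min_{z\in\mathcal M}\ \langle c,z\rangle\quad\text{subject to}\quad Mz=0,$$

where $M$ collects the constraints $M_{if}z_f-z_i=0$ for $(i,f)\in\mathcal E$. We use only two properties of $M$: the program is feasible, and each row involves at most two blocks.

Let $M_b$ be the columns of block $b$. Norms are Euclidean or spectral unless marked, and $\|u\|_{2,1}=\sum_b\|u_b\|$. For $\rho>0$, define

$$\mathcal L(z,\mu)=\langle c,z\rangle+\langle\mu,Mz\rangle+\tfrac\rho2\|Mz\|^2,\qquad d(\mu)=\min_{z\in\mathcal M}\mathcal L(z,\mu),\qquad d^*=\sup_\mu d(\mu).$$

Let $Z(\mu)$ be the set of minimizers, and let $\nabla$ denote the gradient in $z$. Since $\mathcal L$ is quadratic,

$$\mathcal L(y,\mu)=\mathcal L(z,\mu)+\langle\nabla\mathcal L(z,\mu),y-z\rangle+\tfrac\rho2\|M(y-z)\|^2. \tag{1}$$

GDMM starts from any $z^0\in\mathcal M$ and any $\mu^0$. It obtains $z^{t+1}$ from $z^t$ by a primal step on $\mathcal L(\cdot,\mu^t)$, and then sets

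$$\mu^{t+1}=\mu^t+\eta Mz^{t+1}.$$

Fix positive numbers $Q_b\ge\rho\|M_b\|^2$ and put $Q_{\max}=\max_bQ_b$. For a block with current partial gradient $g$ and a face $Y\ni z_b$ of $S_b$, define the *gain*

$$G_b=\max_{y\in Y}\ \Big\{\langle g,z_b-y\rangle-\tfrac{Q_{\max}}2\|z_b-y\|^2\Big\}\ \ge0. \tag{2}$$

To *update $b$ over $Y$* is to replace $z_b$ by a minimizer over $y\in Y$ of either $\langle g,y-z_b\rangle+\frac{Q_b}2\|y-z_b\|^2$ or $\mathcal L$ itself. By (1), either choice lowers $\mathcal L$ by at least $G_b$.

**Algorithm 1 (large domains).** Visit each block once, in any order. At block $b$, pick $j^*\in\arg\min_jg_j$ and an active set containing $j^*$ and the support of $z_b$. Update $b$ over the face spanned by this set.

We also allow the simultaneous version, in which all blocks use the gradient at $z^t$ and $Q_b=\rho\|M\|^2$. In that version one may instead minimize $\mathcal L$ jointly over all the active sets.

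**Algorithm 2 (many factors).** Update over $S_b$ a block whose gain at $z^t$, with $Y=S_b$, is largest. Any further updates that do not increase $\mathcal L$, such as those of other active factors, may follow.

## 3 Convergence Analysis

As in [1], we measure progress by

$$\Delta_p^t=\mathcal L(z^{t+1},\mu^t)-d(\mu^t),\qquad \Delta_d^t=d^*-d(\mu^t),\qquad \Delta^t=\Delta_p^t+\Delta_d^t.$$

Write $h_t=\mathcal L(z^t,\mu^t)-d(\mu^t)$ for the primal gap before the step. Let $\sigma_1,\sigma_2>0$ be any constants such that, for all $t\ge1$,

$$h_t\ge\sigma_1\min_{\bar z\in Z(\mu^t)}\|z^t-\bar z\|^2,\qquad h_t\ge\sigma_2\min_{\bar z\in Z(\mu^t)}\|z^t-\bar z\|_{2,1}^2. \tag{3}$$

This is not an assumption. Lemma 3 gives a $\sigma>0$, depending only on the LP and $\rho$, such that $\sigma_1=\sigma$ and $\sigma_2=\sigma/n$ work for every run.

Let $\delta$ be the minimum of $\|Mz\|$ over all faces of $\mathcal M$ that miss $\ker M$, with $\delta=1$ if there are none. Faces are compact and finite in number, so $\delta>0$. Set

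$$\tau=\max\{\rho,\ \Delta^0/\delta^2\}.$$

**Theorem 1 (Convergence of Algorithm 1).** *Let $K=1+(k+2)Q_{\max}/\sigma_1$. If $0<\eta\le\rho/(2K)$, the iterates of Algorithm 1 satisfy*

$$\Delta^t\le\frac{\Delta^{t-1}}{1+\eta/\tau}\qquad\text{for all }t\ge1. \tag{4}$$

*In particular, $\Delta_p^t+\Delta_d^t\le\epsilon$ once $t\ge(1+\tau/\eta)\log(\Delta^0/\epsilon)$.*

**Theorem 2 (Convergence of Algorithm 2).** *The same statement holds for Algorithm 2 with $K=n+Q_{\max}/\sigma_2$.*

For $\mu^0=0$, compactness bounds $\Delta^0$, and hence $\tau$, in terms of the LP and $\rho$ alone. No single $\tau$ can serve all $\mu^0$. Indeed, let $R=\max_{\mathcal M}\|Mz\|$ and suppose $R>0$. Then $d$ is $R$-Lipschitz and unbounded below, so the dual gap can start arbitrarily large but falls by at most $\eta R^2$ per iteration.

## 4 Proof Roadmap

Let $D_t=\mathcal L(z^t,\mu^t)-\mathcal L(z^{t+1},\mu^t)\ge0$ be the decrease made by the primal step. The first lemma shows what $D_t$ has to pay for.

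**Lemma 1 (Primal-Dual Progress).** *For $t\ge1$ and $\bar z\in Z(\mu^t)$,*

$$\Delta^t-\Delta^{t-1}\le-D_t+\eta\|M(z^t-\bar z)\|^2-\eta\|M\bar z\|^2.$$

The second is the only place where the algorithms differ.

**Lemma 2 (Primal Progress).** *For every $y\in\mathcal M$,*

$$\langle\nabla\mathcal L(z^t,\mu^t),z^t-y\rangle\le pD_t+\sqrt{2Q_{\max}D_t}\ \|z^t-y\|_*,$$

*where $p=1$ and $\|\cdot\|_*=\sqrt{k+2}\,\|\cdot\|$ for Algorithm 1, while $p=n$ and $\|\cdot\|_*=\|\cdot\|_{2,1}$ for Algorithm 2.*

The last two concern only the LP.

**Lemma 3 (Primal Growth).** *There is $\sigma>0$ such that, for all $\mu$ and all $z\in\mathcal M$,*

$$\mathcal L(z,\mu)-d(\mu)\ge\sigma\min_{\bar z\in Z(\mu)}\|z-\bar z\|^2.$$

**Lemma 4 (Dual Alternative).** *For all $\mu$ and $\bar z\in Z(\mu)$, either $\|M\bar z\|\ge\delta$ or $d^*-d(\mu)\le\frac\rho2\|M\bar z\|^2$.*

**Proof of Theorems 1 and 2.** Put $\sigma_*=\sigma_1/(k+2)$ for Algorithm 1 and $\sigma_*=\sigma_2$ for Algorithm 2, so that $K=p+Q_{\max}/\sigma_*$. By (3), there is $\bar z\in Z(\mu^t)$ such that $u=z^t-\bar z$ satisfies $\sigma_*\|u\|_*^2\le h_t$. By (1), Lemma 2 and the AM–GM inequality,

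$$h_t+\tfrac\rho2\|Mu\|^2=\langle\nabla\mathcal L(z^t,\mu^t),u\rangle\le pD_t+\frac{Q_{\max}D_t}{\sigma_*}+\frac{\sigma_*}2\|u\|_*^2\le KD_t+\frac{h_t}2.$$

Since $1/K\ge2\eta/\rho$, this gives $D_t\ge\frac\eta\rho h_t+\eta\|Mu\|^2$. Lemma 1 then yields

$$\Delta^t-\Delta^{t-1}\le-\tfrac\eta\rho h_t-\eta\|M\bar z\|^2. \tag{5}$$

Thus $\Delta^t$ is nonincreasing, and $\Delta_d^t\le\Delta^0\le\tau\delta^2$. In both cases of Lemma 4 it follows that $\Delta_d^t\le\tau\|M\bar z\|^2$. Also $\Delta_p^t\le h_t$ and $\rho\le\tau$. The right side of (5) is therefore at most $-\frac\eta\tau\Delta^t$, which is (4). The iteration count follows from $\log(1+x)\ge x/(1+x)$. □

## 5 Proof of Lemmas

**Proof of Lemma 1.** We have $\Delta^t=\mathcal L(z^{t+1},\mu^t)-2d(\mu^t)+d^*$. The update $\mu^t=\mu^{t-1}+\eta Mz^t$ gives

$$\mathcal L(z^{t+1},\mu^t)-\mathcal L(z^t,\mu^{t-1})=-D_t+\eta\|Mz^t\|^2,$$

$$d(\mu^{t-1})-d(\mu^t)\le\mathcal L(\bar z,\mu^{t-1})-\mathcal L(\bar z,\mu^t)=-\eta\langle Mz^t,M\bar z\rangle.$$

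Add twice the second line to the first and complete the square. □

**Proof of Lemma 2.** Write $z=z^t$, $D=D_t$, $u=z-y$, and suppress $\mu^t$.

In the setting of (2), let $w\in Y$ and $r=\|z_b-w\|$. For $\alpha>0$, test (2) at $z_b+\beta(w-z_b)$ with $\beta=\alpha/(\alpha+r)\in(0,1]$. This gives

$$\langle g,z_b-w\rangle\le\frac{G_b}\beta+\frac{Q_{\max}\beta r^2}2\le G_b+r\Big(\frac{G_b}\alpha+\frac{Q_{\max}\alpha}2\Big).$$

Taking the infimum over $\alpha$,

$$\langle g,z_b-w\rangle\le G_b+\sqrt{2Q_{\max}G_b}\ \|z_b-w\|. \tag{6}$$

*Algorithm 2.* Every gain at $z$ is at most $D$. Apply (6) with $w=y_b$ and sum over $b$.

*Algorithm 1.* Let $g_b$ be the gradient used at block $b$. Put

$$w=\min(z_b,y_b)+\lambda e_{j^*},\qquad\lambda=\tfrac12\|u_b\|_1,$$

with the minimum taken coordinatewise. Then $w$ lies in the active face. It arises from $y_b$ by moving the mass $(y_b-z_b)_+$ to the cheapest coordinate, so $\langle g_b,w\rangle\le\langle g_b,y_b\rangle$. Moreover, $z_b-w$ is a difference of two nonnegative vectors of mass $\lambda$, so $\|z_b-w\|^2\le2\lambda^2\le\frac k2\|u_b\|^2$. In every version of the algorithm, (1) gives $\sum_bG_b\le D$. Summing (6) and applying Cauchy–Schwarz,

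$$\sum_b\langle g_b,u_b\rangle\le D+\sqrt{2Q_{\max}D}\,\sqrt{k/2}\ \|u\|. \tag{7}$$

In the simultaneous version $g_b=\nabla_b\mathcal L(z)$, and we are done.

In a sequential pass the gradient drifts. Let $x=z^{t+1}-z$. For either kind of update, first-order optimality gives $-\langle g_b,x_b\rangle\ge\rho\|M_bx_b\|^2$. By (1), block $b$ then lowers $\mathcal L$ by at least $\frac\rho2\|M_bx_b\|^2$. Hence $\sum_b\|M_bx_b\|^2\le2D/\rho$. Writing $a\prec b$ when $a$ is visited before $b$,

$$\langle\nabla\mathcal L(z),u\rangle-\sum_b\langle g_b,u_b\rangle=-\rho\sum_{a\prec b}\langle M_ax_a,M_bu_b\rangle.$$

Each row of $M$ involves at most two blocks, so it contributes at most one product to the last sum. By Cauchy–Schwarz over the rows, the right side is at most

$$\rho\Big(\sum_a\|M_ax_a\|^2\Big)^{1/2}\Big(\sum_b\|M_bu_b\|^2\Big)^{1/2}\le\sqrt{2Q_{\max}D}\ \|u\|.$$

Add this to (7) and use $1+\sqrt{k/2}\le\sqrt{k+2}$. □

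**Proof of Lemma 3.** Write $x\sqsubseteq u$ if $x$ has zero sum in every block and each $x_j$ lies between $0$ and $u_j$. Let $C(u)$ be the set of unit vectors $x$ with $\varepsilon x\sqsubseteq u$ for some $\varepsilon>0$. This set is compact and depends only on the sign pattern of $u$. There are therefore only finitely many numbers of the forms

$$\min\{\|Mx\|:x\in C(u)\},\qquad\min\{\langle c,x\rangle:x\in C(u),\ Mx=0\}.$$

Let $\gamma>0$ be a lower bound for those that are positive. It does not depend on $\mu$.

Fix $z$ and $\mu$, and put $h=\mathcal L(z,\mu)-d(\mu)$. Let $\bar z\in Z(\mu)$ be nearest to $z$, and let $u=z-\bar z$. If $x\sqsubseteq u$, then $\bar z+x$ and $z-x$ lie in $\mathcal M$. Choose a longest $v\sqsubseteq u$ with $Mv=0$, and put $w=u-v$.

No $x\in C(w)$ has $Mx=0$, because $v+\varepsilon x$ would be a longer choice. Hence $\gamma\|w\|\le\|Mw\|=\|Mu\|$.

If $x\in C(u)$ and $Mx=0$, then for small $\varepsilon>0$ the point $\bar z+\varepsilon x\in\mathcal M$ is closer to $z$ than $\bar z$ is. It is therefore not a minimizer, which means that $\langle c,x\rangle>0$. Hence

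$$\gamma\|v\|\le\langle c,v\rangle=\mathcal L(z,\mu)-\mathcal L(z-v,\mu)\le h.$$

Finally, $\|v\|\le\|u\|\le\sqrt{2n}$. Expanding (1) at the minimizer $\bar z$ gives $\frac\rho2\|Mu\|^2\le h$. So

$$\|u\|^2\le2\|v\|^2+2\|w\|^2\le\Big(\frac{2\sqrt{2n}}\gamma+\frac4{\rho\gamma^2}\Big)h.\qquad\square$$

**Proof of Lemma 4.** By optimality, $\bar z$ lies in the face of $\mathcal M$ on which $\langle\nabla\mathcal L(\bar z,\mu),\cdot\rangle$ is smallest. If $\|M\bar z\|<\delta$, this face contains a point $z^*$ with $Mz^*=0$. The value $\mathcal L(z^*,\cdot)$ is then constant, so it is at least $d^*$. Expanding (1) from $\bar z$ to $z^*$, the linear term vanishes:

$$d^*\le\mathcal L(z^*,\mu)=d(\mu)+\tfrac\rho2\|M\bar z\|^2.\qquad\square$$

## 6 Comparison of Constants

The proof is complete. This section only checks that nothing has been lost relative to [1].

Huang et al. require $\eta\le\rho/(4K')$ and obtain the contraction factor $(1+\min\{1/(2K'),\eta/\tau\})^{-1}$ for an unspecified $\tau$. Here

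$$K'=1+\frac{|\mathcal F|Q}{m_{\mathcal M}}\quad\text{(Algorithm 1)},\qquad K'=1+\frac{Q_{\max}}{m_1}\quad\text{(Algorithm 2)},$$

with $Q=\rho\|M\|^2$. In view of (4), it suffices to show that $K\le2K'$.

We take the usual setting. Every variable has at least two labels and lies in a factor, and every factor ranges over the joint labelings of at least two variables. Also $Q_b\le Q$, as holds for $Q_b=\rho\|M_b\|^2$. The constants of [1] are understood to be valid for all $\mu^t$, as the proof there requires.

**Algorithm 1.** Here $m_{\mathcal M}=mW^2$, where $W$ is the pyramidal width of $\mathcal M$ and $m$ is the constant of [3, Lemma 9]. By definition, $1/(2m)$ is the constant in the bound $\operatorname{dist}^2\le\text{const}\cdot\text{gap}$ of [9, Lemma 2.5]. So we may take $\sigma_1=2m$.

The pyramidal width is the least distance from a proper face to the convex hull of the other vertices. For a product it satisfies $W^{-2}=\sum_bW_b^{-2}$ [13, Definition 4.1 and Theorem 4.5]. Splitting the $\ell$ vertices of a simplex as evenly as possible gives $W_b^2\le\min\{2,4/(\ell-1)\}$. Since $n\ge3$, we get $W^{-2}\ge(k+3)/4$, and so

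$$K\le1+2Q_{\max}/m_{\mathcal M}\le2K'.$$

In particular, the explicit factor $|\mathcal F|$ is not needed.

**Algorithm 2.** Here $1/m_1=\max\{16\theta_1\Delta\mathcal L^0,\ 2\theta_1(1+4L_g^2)/\rho,\ 6\}$. Put $a=c+M^T\mu^t$. We read the constants as follows.

- $\Delta\mathcal L^0$ bounds $h_t$.
- $\theta_1$ is the Hoffman constant, valid for all right-hand sides. That is, for $z,z'\in\mathcal M$, some $y\in\mathcal M$ with $My=Mz'$ and $\langle a,y\rangle=\langle a,z'\rangle$ satisfies
$$\|z-y\|_{2,1}^2\le\theta_1\big(\|M(z-z')\|^2+\langle a,z-z'\rangle^2\big). \tag{8}$$
- $L_g$ is a Lipschitz constant on $M\mathcal M$ for both $\|\cdot\|^2$ and $\frac\rho2\|\cdot\|^2$. Lemma 6 of [1] uses the first function in its statement and the second in its proof.

Apply (8) with $z=z^t$ and $z'\in Z(\mu^t)$, so that $y\in Z(\mu^t)$. For $u=z-z'$ we have $|\langle a,u\rangle|\le h_t+L_g\|Mu\|$ and $\|Mu\|^2\le2h_t/\rho$. Thus

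$$\|z^t-y\|_{2,1}^2\le\theta_1\Big(2\Delta\mathcal L^0+\frac{2(1+2L_g^2)}\rho\Big)h_t\le\frac{9h_t}{8m_1},$$

and we may take $\sigma_2=8m_1/9$.

It remains to bound $n$. Give every variable its first label and every factor its all-second labeling. This point has $\|Mz\|^2=2|\mathcal E|\ge n$. Since $0\in M\mathcal M$, it follows that $L_g^2\ge n$.

Next choose $z\ne z'$ in $\mathcal M$ that differ only in variable blocks and satisfy $\langle a,z-z'\rangle=0$. This is possible because there are at least two variables. Then

$$0<\|M(z-z')\|=\|M(z-y)\|\le\sqrt{Q_{\max}/\rho}\ \|z-y\|_{2,1},$$

so (8) forces $\theta_1\ge\rho/Q_{\max}$. Hence $Q_{\max}/m_1\ge8n$, and

$$K\le\tfrac54\,Q_{\max}/m_1\le2K'.$$
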